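# On the Price of Having No Representation in Low-Rank MDPs with a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent guarantees for low-rank Markov decision processes (MDPs) combine a sub-optimality gap and a unique optimal policy with a function class that contains the true representation. We determine what happens when that class is removed and the learner holds only a policy class containing the optimal policy. The sample complexity is then neither polynomial nor exponential in the horizon $H$. For $A$ actions, rank $d$ and gap $\Delta$, we give an online algorithm that uses $\exp\big(\sqrt{2H\log A\,\log(800d^2/\Delta)}\big)$ episodes, up to polynomial factors. A lower bound at rank five matches this exponent asymptotically within a factor $\sqrt2$, and matches its leading constant when $1/\Delta$ is superpolynomial but subexponential in $H$. The lower bound holds even if the MDP has a well-conditioned UniSOFT representation. The existence of such a representation does, however, make the cost additive: after a warm-up, the regret is $O(H\sqrt{AT\log|\Pi|})$, whatever the rank.

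## 1 INTRODUCTION

Low-rank MDPs can be learned with polynomially many episodes when a small class of candidate representations contains the truth [Agarwal et al., 2020]. Such a class must describe the whole transition operator. It is much less demanding to ask for a class that describes only the optimal behavior. In general, however, this raises the sample complexity to an exponential [Sekhari et al., 2021].

Sturm and Tschiatschek [2025] study low-rank MDPs with three favorable properties: a minimal sub-optimality gap, a unique optimal policy, and a UniSOFT representation, whose features along the optimal policy span the feature space. They show that the existence of such a representation depends on the MDP alone. All three properties therefore remain meaningful for a learner who has no features at all. This suggests the following question.

*How hard are these favorable instances when the learner has candidate policies but no candidate representations?*

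The standard hard instances do not settle it. They are combination locks in which all actions are equally good after one mistake, so their optimal policy is far from unique. Breaking the ties with rewards tends to reveal the combination.

We show that the answer is an intermediate rate, governed by

$$N(x):=\exp\Big(\sqrt{2H\log A\,\log x}\Big).$$

Our contributions are as follows.

- We give an algorithm that finds an $\varepsilon$-optimal policy in $N(800d^2/\Delta)/\varepsilon$ episodes, up to polynomial factors in the other parameters and logarithms (Theorem 4.1). It needs no features, value functions, resets or coverage assumption. To our knowledge, the best previous bounds for general policy classes in this setting are exponential in $H$.
- We prove a lower bound of the same form, with rank five and UniSOFT eigenvalue $\Omega(1/H)$ (Theorem 4.2). For a fixed number of actions and an inverse-polynomial gap, the sample complexity is $\exp(\Theta(\sqrt{H\log H}))$.
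- We show that UniSOFT gives a rank-free $\sqrt T$ regret after a warm-up, even though the features are never learned (Theorem 5.1). With a realizable representation class, the warm-up is polynomial. This improves the gap-dependent $T^{2/3}$ rate of Sturm and Tschiatschek [2025].

## 2 RELATED WORK

**Low-Rank MDPs** Learning with a realizable model class is well understood [Agarwal et al., 2020], and Huang and Cheng [2026] obtain near-optimal PAC bounds. Other methods use a class for only one of the two factors [Mhammedi et al., 2023, Huang et al., 2023]. The UniSOFT condition is due to Papini et al. [2021]. All these works assume access to features.

**Learning with a Policy Class** Trajectory reuse gives a bound proportional to $A^H\log|\Pi|$ in any MDP [Kearns et al., 1999]. Sekhari et al. [2021] give upper and lower bounds exponential in the rank of the entire transition matrix. In our time-inhomogeneous setting that rank can be of order $dH$. Jia et al. [2023] obtain positive results by restricting the policy class. Krishnamurthy et al. [2025] do so for block MDPs, using both a local simulator and an exploratory reset distribution.

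**Gaps** Du et al. [2019] and Foster et al. [2021] combine a gap with a value function class. Without low rank, a gap and a realizable policy class can still require exponentially many episodes [Du et al., 2020].

**Borrowed Techniques** Our algorithm applies the backward policy search of Bagnell et al. [2003] to blocks of layers. Growing a list of roll-in policies whenever a distribution shift is detected follows Du et al. [2019]. We also use barycentric spanners [Awerbuch and Kleinberg, 2008], as do Mhammedi et al. [2023] and Huang et al. [2023], and the margin argument for fast classification rates [Massart and Nédélec, 2006]. Locks with hidden states appear in Krishnamurthy et al. [2016] and Sekhari et al. [2021]. Splitting regret among local online learners goes back to Even-Dar et al. [2009].

## 3 PRELIMINARIES

**Notation** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked. The symbol $\tilde O$ hides absolute constants and powers of $\log(dHA/(\Delta\varepsilon))$.

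An episodic MDP has a measurable state space, $A\ge2$ actions, horizon $H\ge2$, initial distribution $d_1$ and unknown transitions $\mathcal P_h$ for $h\in[H-1]$. Rewards are nonnegative and satisfy $\sum_h\sup r_h\le1$. Every episode starts from $d_1$.

We write $J(\pi)$ for the expected return of a policy, $Q_h^\pi$ for its action values and $d_h^\pi$ for its state distribution at layer $h$. Stars denote optimal quantities, and $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The regret is $\mathcal R(T)=\sum_{t\le T}(J^\star-J(\pi_t))$.

### 3.1 STRUCTURAL ASSUMPTIONS

**Assumption 3.1.** *(Low rank) For each $h\in[H-1]$ we have $\mathcal P_h(\cdot|s,a)=\langle\phi_h(s,a),\mu_h(\cdot)\rangle$ in $\mathbb R^d$, where $\|\phi_h\|_2\le1$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.*

The learner knows $d$, but has no class for $\phi$ or $\mu$.

**Assumption 3.2.** *(Policy realizability) The learner has a finite class $\Pi$ of deterministic policies that contains the optimal policy $\pi^\star$.*

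### 3.2 INSTANCE-DEPENDENT PROPERTIES

**Assumption 3.3.** *(Unique optimal actions with a gap) For a known $\Delta>0$, we have $\Delta_h(s,a)\ge\Delta$ for all $h$, $s$ and $a\ne\pi_h^\star(s)$.*

Let $\mathrm{dev}(\pi)$ be the probability that $\pi$ takes a suboptimal action at least once in an episode. Coupling $\pi$ with $\pi^\star$ until that action shows that their trajectory laws are within $\mathrm{dev}(\pi)$ in total variation. Together with the performance difference identity, this gives

$$\Delta\cdot\mathrm{dev}(\pi)\;\le\;\sum_h\mathbb E^\pi[\Delta_h(s_h,a_h)]\;=\;J^\star-J(\pi)\;\le\;\mathrm{dev}(\pi).\tag{1}$$

This holds for randomized and history-dependent policies, and from any starting layer and distribution. Applying the identity to a policy that always errs shows that $\Delta\le1/H$.

**Definition 3.1.** *The MDP is $\lambda$-UniSOFT if it has a factorization as in Assumption 3.1 with $\mathbb E^{\pi^\star}[\phi_h\phi_h^\top]\succeq\lambda I$ for all $h\in[H-1]$.*

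For $\lambda>0$, this is the non-redundant UniSOFT condition of Sturm and Tschiatschek [2025].

## 4 SAMPLE COMPLEXITY BOUNDS

### 4.1 ALGORITHM

**Blocks** Put $M=800d^2/\Delta$ and $\bar m=\lceil\sqrt{2H\log A/\log M}\rceil$. Split $[H]$ into consecutive blocks, giving block $j$ length

$$\big\lceil(\bar m-j+1)\log M/\log A\big\rceil.$$

These lengths sum to at least $H$ over $j\le\bar m$. We truncate at layer $H$ and call the nonempty blocks $I_1,\dots,I_m$. The remaining parameters are

$$\epsilon_j=\tfrac{\varepsilon}{2}M^{1-j},\qquad \eta_j=\Delta\epsilon_{j+1},\qquad R=1+m\big\lceil d\log_2(\sqrt d/\eta_m)\big\rceil,$$

$$\iota=\log(8R^2H|\Pi|^2/\delta),\qquad n_j=\big\lceil4A^{|I_j|}\iota/\eta_j\big\rceil.$$

**Estimates** Let $[\sigma,\pi,\hat\pi]_j$ denote the policy that follows $\sigma$ before $I_j$, $\pi$ inside $I_j$, and $\hat\pi$ afterwards. Let $E_i(\pi')$ be the event that $a_h\ne\pi'_h(s_h)$ for some $h\in I_i$.

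For an episode of $[\sigma,\mathrm{unif},\hat\pi]_j$, write $Z$ for its return and

$$w_\pi=A^{|I_j|}\,\mathbb 1\{a_h=\pi_h(s_h)\text{ for all }h\in I_j\}.$$

From $n_j$ such episodes we compute, for all $\pi,\pi'\in\Pi$ and $i\ge j$,

$$\hat J_j(\sigma;\pi)=\operatorname{mean}(w_\pi Z),\qquad \hat y_{j,i}(\sigma;\pi,\pi')=\eta_j+\operatorname{mean}\big(w_\pi\mathbb 1\{E_i(\pi')\}\big).\tag{2}$$

**Algorithm 1** (Block policy search)

1. For each block $j$, start a list $\mathcal C_j$ containing one arbitrary roll-in policy.
2. Repeat Steps 3 and 4 for at most $R$ rounds.
3. For $j=m,\dots,1$:
   - (a) For each $\sigma\in\mathcal C_j$, collect $n_j$ fresh episodes of $[\sigma,\mathrm{unif},\hat\pi]_j$ and compute (2).
   - (b) Choose $\mathcal B_j\subseteq\mathcal C_j$ with $1\le|\mathcal B_j|\le d$ such that, for all $\sigma\in\mathcal C_j$ and $\pi,\pi'\in\Pi$,
   $$\hat y_{j,j}(\sigma;\pi,\pi')\le4\sum_{\sigma'\in\mathcal B_j}\hat y_{j,j}(\sigma';\pi,\pi').$$
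   - (c) Choose $\pi^j\in\arg\max_{\pi\in\Pi}\sum_{\sigma\in\mathcal B_j}\hat J_j(\sigma;\pi)$ and set $\hat\pi=\pi^j$ on $I_j$. Put $Y_j(\pi')=\sum_{\sigma\in\mathcal B_j}\hat y_{j,j}(\sigma;\pi^j,\pi')$.
4. Look for $j<i$, $\sigma\in\mathcal B_j$ and $\pi,\pi'\in\Pi$ with
$$\hat y_{j,i}(\sigma;\pi,\pi')>32d\,\big(\eta_j+Y_i(\pi')\big).\tag{3}$$
If there is such a tuple, add $[\sigma,\pi,\hat\pi]_j$ to $\mathcal C_i$ for one of them. Otherwise, return $\hat\pi$.

If Step 3(b) is infeasible or the rounds run out, the algorithm returns an arbitrary policy.

Test (3) asks whether changing the policy on one block can make a later disagreement much more likely than it was in the training data. If so, that route is used as a roll-in from the next round on.

### 4.2 ANALYSIS

**Theorem 4.1** (Upper bound). *Suppose Assumptions 3.1–3.3 hold, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 returns a policy with $J^\star-J(\hat\pi)\le\mathrm{dev}(\hat\pi)\le\varepsilon$. It uses at most*

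$$\tilde O\left(\frac{d^6H^4A}{\Delta^3}\cdot N\Big(\frac{800d^2}{\Delta}\Big)\cdot\frac{\log(|\Pi|/\delta)}{\varepsilon}\right)$$

*episodes.*

The next result shows that the form of this bound is forced.

**Theorem 4.2** (Lower bound). *Let $\Delta\le1/(2H)$, and put*

$$\gamma=30\Delta\sqrt{2H\log_2(1/\Delta)},\qquad K=\frac{\Delta^3}{A^2}\,N(1/\gamma).$$

*Suppose $\gamma\le1/2$ and $K\ge200$. For each $\varepsilon\le1/88$ there is a family of finite MDPs with common known rewards, a common known initial distribution and a common class of size $|\Pi|\le A^H$, with these properties.*

*(a) Every member satisfies Assumptions 3.1–3.3 with $d=5$ and is $\varepsilon/(22H)$-UniSOFT.*

*(b) Any algorithm that uses at most $K/(10^4\varepsilon)$ episodes returns an $\varepsilon$-optimal policy with probability below $1/2$ on some member.*

*(c) If $\varepsilon=1/88$, then for any algorithm and any $T$, some member has $\mathbb E[\mathcal R(T)]\ge\frac1{100}\min\{T,\lfloor K/100\rfloor\}$.*

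To compare the bounds, fix $A\ge2$ and $d\ge5$. Let $n^\star$ be the minimax number of episodes needed for accuracy $1/100$ with probability $1/2$, under Assumptions 3.1–3.3 and $|\Pi|\le A^H$.

**Corollary 4.1.** *If $H\to\infty$ with $\Delta\le1/(2H)$ and $\log(1/\Delta)=o(H)$, then*

$$(1-o(1))\sqrt{2H\log A\,\log\frac1{\Delta\sqrt H}}\;\le\;\log n^\star\;\le\;(1+o(1))\sqrt{2H\log A\,\log\frac1\Delta}.$$

*The ratio of the two sides is at most $\sqrt2+o(1)$. It tends to one if $\log H=o(\log(1/\Delta))$.*

*Proof.* We have $\log\frac1{\Delta\sqrt H}\ge\frac12\log\frac1\Delta\to\infty$, so $\log\frac1\gamma=(1-o(1))\log\frac1{\Delta\sqrt H}$. The polynomial factors in both theorems have logarithm $O(\log\frac1\Delta)=o\big(\sqrt{H\log(1/\Delta)}\big)$. In particular, the conditions of Theorem 4.2 eventually hold. □

### 4.3 TECHNICAL CHALLENGES

Without features, the learner cannot tell whether its data cover a given state distribution. The gap lets it ask for less. By (1), value loss is comparable to disagreement with $\pi^\star$, so it suffices to cover the disagreement events between members of $\Pi$. These events are observable.

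Each conversion from value to disagreement loses a factor $1/\Delta$. We pay this once per block rather than once per layer. Block $j$ then needs accuracy $M^{-j}$ and costs about $A^{|I_j|}M^j$ episodes. Equalizing these costs gives linearly decreasing block lengths and the constant $\sqrt2$.

For the lower bound, every action must matter even after a mistake, yet its effect must stay hidden. We use overlapping locks. Each action affects the current lock and also prepares the key to the next. Failed locks are survived with probability $\gamma$, which keeps the gap positive but makes late layers hard to reach. The same product of a guessing cost and a depth cost then appears.

## 5 WHAT GOOD REPRESENTATIONS STILL PROVIDE

By Theorem 4.2, UniSOFT does not remove the cost of the initial exploration. It does simplify everything afterwards. The reason is a quantitative form of the observation of Sturm and Tschiatschek [2025] that the optimal policy visits every reachable state.

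**Lemma 5.1.** *In a $\lambda$-UniSOFT MDP, $\mathcal P_h(\cdot|s,a)\le\lambda^{-1}d_{h+1}^{\pi^\star}$ as measures, for all $s$, $a$ and $h<H$.*

Thus a small average error along $\pi^\star$ gives a small error in every action value. Once that error is below the gap, each layer can be treated as a contextual bandit.

**Theorem 5.1** (Regret with UniSOFT). *Suppose Assumptions 3.1–3.3 hold and the MDP is $\lambda$-UniSOFT for a known $\lambda>0$. Put $\varepsilon=\lambda\Delta/(16H)$. Suppose a warm-up procedure uses at most $n$ episodes and, with probability at least $1-1/T$, returns a policy with $\mathrm{dev}\le\varepsilon$. Then there is an algorithm with*

$$\mathbb E[\mathcal R(T)]\le n+\left\lceil\frac{4\log(2H|\Pi|T)}{\varepsilon}\right\rceil+2+2H\sqrt{2AT\log|\Pi|}.$$

Algorithm 1 is such a procedure. The subexponential factor is then confined to an additive term, which Theorem 4.2(c) shows to be necessary.

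**Corollary 5.1.** *Suppose Assumptions 3.1 and 3.3 hold, the MDP is $\lambda$-UniSOFT for a known $\lambda>0$, rewards are known, and the learner has a finite realizable representation class $\Phi\times\Psi$. Then one can achieve*

$$\mathbb E[\mathcal R(T)]\le2H\sqrt{2AT\log(|\Phi||\Psi|)}+\mathrm{poly}\big(d,A,H,\Delta^{-1},\lambda^{-1},\log(|\Phi||\Psi|T)\big).$$

*Proof.* Let $\Pi$ contain one greedy optimal policy for each model, so that $\pi^\star\in\Pi$. Under realizability, an $\varepsilon'$-optimal policy can be found with probability $1-\delta$ in $\mathrm{poly}(d,A,H,1/\varepsilon',\log(|\Phi||\Psi|/\delta))$ episodes [Agarwal et al., 2020]. Use this as the warm-up with $\varepsilon'=\Delta\varepsilon$, and apply (1). □

## 6 DISCUSSION

### 6.1 COMPARISON WITH THE LITERATURE

Table 1: Episodes needed for constant accuracy, omitting polynomial factors.

| Result | Learner has | Structure | Episodes |
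|---|---|---|---|
| Huang and Cheng [2026] | Model class | Rank $d$ per layer | Polynomial |
| Krishnamurthy et al. [2025] | Policy class, two kinds of resets | Block MDP | Polynomial |
| Kearns et al. [1999] | Policy class | None | $A^H$ |
| Sekhari et al. [2021] | Policy class | Total rank $D$ | $(HA)^{O(D)}$ |
| Theorem 4.1 | Realizable policy class | Rank $d$ per layer, gap | $N(800d^2/\Delta)$ |
| Theorem 4.2 | Realizable policy class | Rank 5, gap, UniSOFT | At least $N(1/\gamma)$ |

The gap-dependent bound of Sturm and Tschiatschek [2025, Theorem 4.1] has leading term $H^4d\sqrt A\,T^{2/3}$ divided by a UniSOFT eigenvalue. Their faster rates require a minimal optimal occupancy. Corollary 5.1 needs neither that assumption nor a UniSOFT member of the class, although it does use known bounds on $\Delta$ and $\lambda$. Its leading term also has no coverability factor, unlike the $\sqrt T$ bound of Xie et al. [2023].

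### 6.2 LIMITATIONS

**Ties** Uniqueness is essential here, whereas Sturm and Tschiatschek [2025] can dispense with it. If only the positive gaps are bounded below, the usual lock requires $\Omega(A^{H-1})$ episodes even under UniSOFT (Remark B.1).

**Tightness** For inverse-polynomial gaps, a factor of up to $\sqrt2$ remains between the exponents. We do not show that $d$ must appear in the exponent. The hard instances have a very small minimal optimal occupancy, so they do not rule out bounds polynomial in its inverse.

**Computation** Algorithm 1 enumerates pairs of policies and subsets of roll-ins. Our guarantees are statistical.

## 7 CONCLUSION & FUTURE WORK

In low-rank MDPs with unique optimal actions and a gap, replacing the representation class by a policy class raises the sample complexity from polynomial to $\exp(\Theta(\sqrt{H\log H}))$, for fixed $A$ and $d\ge5$ and an inverse-polynomial gap. Under UniSOFT, this price is paid only during a warm-up. It remains open whether it can be made additive without UniSOFT, and what rate holds when the uniform gap is weakened to a margin condition.

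# Supplementary Material

Section A proves the upper bound, Section B the lower bound, and Section C the regret bound.

## A LEARNING WITHOUT A REPRESENTATION

**Lemma A.1.** *(Concentration) Let $\bar X$ be the mean of $n\ge4b\iota/\eta$ independent copies of $X$. Each statement below holds with probability at least $1-2e^{-\iota}$.*

*(a) If $0\le X\le b$ and $\mathbb EX=x$, then $\frac12(x+\eta)\le\bar X+\eta\le2(x+\eta)$.*

*(b) If $|X|\le b$ and $\mathbb EX^2\le2by$, then $|\bar X-\mathbb EX|\le\Delta y/2+\eta/\Delta$.*

*Proof.* Bernstein's inequality bounds the deviation by $\sqrt{x\eta/2}+\eta/6$ in (a), and by $\sqrt{y\eta}+\eta/3$ in (b). Now use $\sqrt{x\eta/2}\le x/2+\eta/4$ and $\sqrt{y\eta}\le\Delta y/2+\eta/(2\Delta)$. □

Let $y_j(\sigma;\pi,\pi')$ be the probability of $E_j(\pi')$ when we follow $\sigma$ before $I_j$ and $\pi$ inside it. It is symmetric in $\pi,\pi'$, because both policies generate the same trajectory until they first disagree. Moreover,

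$$y_j(\sigma;\pi,\pi')=\mathbb E_{s\sim d^\sigma_{\min I_j}}[f(s)]\tag{4}$$

for a function $f$ with values in $[0,1]$ that does not depend on $\sigma$.

In a given round, define

$$y_{j,j}=y_j,\qquad y_{j,i}(\sigma;\pi,\pi')=y_i\big([\sigma,\pi,\hat\pi]_j;\pi^i,\pi'\big)\quad\text{for }i>j.$$

By importance weighting, $y_{j,i}$ is the expectation of $\hat y_{j,i}-\eta_j$.

**Lemma A.2.** *(Good event) With probability at least $1-\delta$, all estimates in all rounds satisfy*

$$\tfrac12(y_{j,i}+\eta_j)\le\hat y_{j,i}\le2(y_{j,i}+\eta_j),\tag{5}$$

$$\hat J_j(\sigma;\pi^\star)-\hat J_j(\sigma;\pi)\ge\frac\Delta2\,y_j(\sigma;\pi,\pi^\star)-\sum_{i>j}y_{j,i}(\sigma;\pi^\star,\pi^\star)-\epsilon_{j+1}.\tag{6}$$

*Proof.* Condition on the history before a batch is collected. This fixes $\sigma$ and the part of $\hat\pi$ after $I_j$. Inequality (5) is Lemma A.1(a) with $b=A^{|I_j|}$.

For (6), let $X=(w_{\pi^\star}-w_\pi)Z$ and $y=y_j(\sigma;\pi,\pi^\star)$. Then $|X|\le b$ and $\mathbb EX^2\le b\,\mathbb E|w_{\pi^\star}-w_\pi|=2by$. Write $J_0=J([\sigma,\pi^\star,\pi^\star]_j)$. Applying (1) from the start of $I_j$ gives

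$$J([\sigma,\pi,\hat\pi]_j)\le J_0-\Delta y,\qquad J([\sigma,\pi^\star,\hat\pi]_j)\ge J_0-\sum_{i>j}y_{j,i}(\sigma;\pi^\star,\pi^\star).$$

Subtracting bounds $\mathbb EX$ from below. Lemma A.1(b) then gives (6), since $\eta_j/\Delta=\epsilon_{j+1}$.

The lists hold at most $m+R\le2R$ policies in total, so there are at most $2R^2$ batches. Each involves at most $2H|\Pi|^2$ statements. A union bound completes the proof. □

For the rest of this section, assume that the good event holds.

**Lemma A.3.** *(Termination) Step 3(b) is always feasible, and Step 4 returns a policy within $R$ rounds.*

*Proof.* The distributions $d^\sigma_{\min I_j}$, for $\sigma\in\mathcal C_j$, span a space of dimension between $1$ and $d$. Choose a basis $\mathcal B$ among them with the largest absolute determinant. By Cramer's rule, each of the distributions has coefficients in $[-1,1]$ in this basis. Since $f\ge0$ in (4), we get

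$$y_j(\sigma;\pi,\pi')\le\sum_{\sigma'\in\mathcal B}y_j(\sigma';\pi,\pi').$$

By (5), $\mathcal B$ satisfies Step 3(b).

Now suppose that (3) holds and $\tau=[\sigma,\pi,\hat\pi]_j$ is added to $\mathcal C_i$. Abbreviate $g(\cdot)=y_i(\cdot\,;\pi^i,\pi')$. By (3) and (5), $g(\tau)\ge16d\,Y_i(\pi')$. By Step 3(b) and (5), every earlier $\sigma'\in\mathcal C_i$ has $g(\sigma')+\eta_i\le8Y_i(\pi')$. Hence

$$g(\tau)\ge2d\Big(\eta_i+\max_{\sigma'\in\mathcal C_i}g(\sigma')\Big),\tag{7}$$

where the maximum is over the list before the addition.

Let $h=\min I_i\ge2$ and $x(\sigma')=\mathbb E^{\sigma'}[\phi_{h-1}]$. By (4) and Assumption 3.1, $g(\sigma')=\langle x(\sigma'),z\rangle$ for some $z$ with $\|z\|_2\le\sqrt d$. Let $v$ be the largest absolute determinant of $d$ vectors from

$$\{x(\sigma'):\sigma'\in\mathcal C_i\}\cup\{\eta_ie_k/\sqrt d:k\in[d]\}.$$

By (7), every vector $b$ in this set has $|\langle b,z\rangle|\le g(\tau)/(2d)$. Expanding $x(\tau)$ in a basis that attains $v$ therefore gives a coefficient of absolute value at least $2$. So adding $\tau$ at least doubles $v$.

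We always have $(\eta_i/\sqrt d)^d\le v\le1$. Each list thus receives at most $d\log_2(\sqrt d/\eta_i)$ additions, and there are at most $R-1$ in total. □

**Proof of Theorem 4.1.** Consider the last round, and put

$$p_j=\sum_{\sigma\in\mathcal B_j}y_j(\sigma;\pi^j,\pi^\star).$$

By (5), $Y_i(\pi^\star)\le2p_i+2d\eta_i$. Also $2d\eta_i\le\eta_j$ for $i>j$. Since (3) fails for every tuple, all $\sigma\in\mathcal B_j$, $\pi\in\Pi$ and $i>j$ satisfy

$$y_{j,i}(\sigma;\pi,\pi^\star)\le64d\big(\eta_j+Y_i(\pi^\star)\big)\le128d\,(p_i+\eta_j).$$

We prove $p_j\le\epsilon_j$ by backward induction. Suppose it holds for all $i>j$. Then $\sum_{i>j}p_i\le2\epsilon_{j+1}$. Moreover $m\eta_j\le\epsilon_{j+1}$, because $H\Delta\le1$. Therefore

$$\sum_{i>j}y_{j,i}(\sigma;\pi,\pi^\star)\le384d\,\epsilon_{j+1}\qquad(\sigma\in\mathcal B_j,\ \pi\in\Pi).\tag{8}$$

Sum (6) over $\sigma\in\mathcal B_j$ with $\pi=\pi^j$. The left side is nonpositive by Step 3(c) and $\pi^\star\in\Pi$. Using (8) with $\pi=\pi^\star$, we obtain

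$$p_j\le\frac{2d(384d+1)}{\Delta}\,\epsilon_{j+1}\le M\epsilon_{j+1}=\epsilon_j.$$

This completes the induction.

For the first block the roll-in is irrelevant, and $\hat\pi=[\sigma,\pi^1,\hat\pi]_1$. A union bound over blocks and (8) give

$$\mathrm{dev}(\hat\pi)\le p_1+384d\,\epsilon_2\le2\epsilon_1=\varepsilon.$$

It remains to count episodes. There are at most $2R^2\max_jn_j$, with $R=\tilde O(dH^2)$ and $n_j=\lceil8A^{|I_j|}M^j\iota/(\Delta\varepsilon)\rceil$. The block lengths give

$$A^{|I_j|}M^j\le AM^{\bar m+1}\le AM^2N(M),$$

and the stated bound follows. □

## B OVERLAPPING LOCKS

**Parameters** Put $L=\sqrt{2H\log_2(1/\Delta)}\ge2$, so that $\gamma=30L\Delta$. Put $w=44\varepsilon\le1/2$, and

$$\kappa=\frac{\log(1/\gamma)}{\log A},\qquad m=\left\lfloor\sqrt{\frac{2(H-1)}\kappa}-\frac1\kappa-\frac12\right\rfloor,\qquad L_j=\lceil(m-j+1)\kappa\rceil\quad(j\in[m]).$$

Write $x=\log A$ and $y=\log(1/\gamma)$. Then

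$$my\ge\sqrt{2(H-1)xy}-x-\tfrac32y\ge\sqrt{2Hxy}-2x-\tfrac52y.$$

Since $\gamma^{5/2}\ge\gamma^3\ge H\Delta^3$, it follows that

$$\gamma^{-m}\ge HK.\tag{9}$$

In particular $m\ge1$. The lengths satisfy

$$\sum_jL_j\le\frac{\kappa m(m+1)}2+m\le\frac\kappa2\Big(m+\frac12+\frac1\kappa\Big)^2\le H-1,\qquad L_j\le m\kappa+1\le\sqrt{2H\kappa}\le L.$$

Divide layers $1,\dots,H-1$ into an initial waiting period, possibly empty, followed by blocks of lengths $L_1,\dots,L_m$.

**Hidden dynamics** An instance has a password, which specifies an action $a_h^\star$ for each layer in a block. Before layer $H$, a state is either *dead* or *alive*. The dead state is absorbing. An alive state carries two flags $(u,v)\in\{0,1\}^2$, the keys to the current and the next block. The initial state is alive with probability $w$, and its flags are then uniform.

During the waiting period, flags do not change. Inside a block, let $c=\mathbb 1\{a_h=a_h^\star\}$. The updated flags are

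$$u^+=uc,\qquad v^+=\begin{cases}c&\text{with probability }1/L,\\ v&\text{otherwise.}\end{cases}$$

The next state carries these flags, except at the end of a block, where the following rules apply.

- The agent survives if $u^+=1$ or if an independent $\mathrm{Ber}(\gamma)$ coin shows one. Otherwise it dies.
- A survivor of block $j<m$ receives flags $(v^+,1)$ with probability $1-1/H$, and uniformly redrawn flags otherwise.
- A survivor of block $m$ enters a *prize* state at layer $H$ if $v^+=1$, and dies otherwise.

**Observed states** The dead and prize states are visible. The alive states at layer $h$ are pairs $(\ell,z)\in[n_0]\times\{0,1\}^2$. Such a state has flags $z\oplus\zeta_h(\ell)$, where the table $\zeta_h:[n_0]\to\{0,1\}^2$ is part of the instance. To generate a state with given flags, draw the label $\ell$ uniformly and set $z$ accordingly.

Flags are functions of the observed state, so this is an MDP. Its initial distribution does not depend on the tables. Choose $n_0$ so large that, with probability at least $0.99$, no label repeats at any layer in the first $K/\varepsilon$ episodes.

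**Rewards and policies** In alive states inside blocks, every action pays $\Delta$. In all other states, action $1$ pays $\Delta$ and the other actions pay zero. The prize state pays an additional $1/2$. Thus $\sum_h\sup r_h=H\Delta+1/2\le1$.

The class $\Pi$ has one policy for each password. It plays that password in alive states inside blocks, and action $1$ elsewhere.

**Lemma B.1.** *(Gap) The policy of the true password is optimal, with gap at least $\Delta$ in every state. From an alive start, it reaches the prize with probability at least $1/11$.*

*Proof.* All probabilities refer to this policy. Let $s(1)=1$ and $s(0)=\gamma$. Let $G_j(b)$ be the probability of the prize after surviving block $j$ with $v^+=b$. Then $G_m(b)=b$. For $j<m$,

$$G_j(b)=(1-1/H)\,s(b)\,G_{j+1}(1)+c_j,$$

where $c_j\ge0$ does not depend on $b$. Hence, for every $j$,

$$G_j(1)\ge(1-1/H)^{m-j}\ge\frac1e,\qquad G_j(1)-G_j(0)\ge(1-\gamma)(1-1/H)^{m-j}\ge\frac1{2e}.$$

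Suppose the flags after an action in block $j$ are $(u,v)$, and $k\le L-1$ actions remain in that block. The probability of the prize is

$$W(u,v)=s(u)\Big[G_j(1)-(1-v)(1-1/L)^k\big(G_j(1)-G_j(0)\big)\Big].$$

It is nondecreasing in $u$, and $W(0,1)-W(0,0)\ge\gamma/(2e^2)$.

Compared with the correct action, a wrong action sets $u^+=0$ and lowers $\Pr[v^+=1]$ by $1/L$. It therefore lowers the value by at least

$$\frac12\cdot\frac1L\cdot\frac{\gamma}{2e^2}=\frac{30\Delta}{4e^2}\ge\Delta.$$

In all other states the action does not affect the transition, and a wrong action loses exactly $\Delta$. The policy thus satisfies the Bellman optimality equations, with the claimed gaps.

Finally, an alive start has flags $(1,1)$ with probability $1/4$. The prize probability is therefore at least $1/(4e)\ge1/11$. □

**Lemma B.2.** *(Good representation) Each instance satisfies Assumption 3.1 with $d=5$ and is $\varepsilon/(22H)$-UniSOFT.*

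*Proof.* Index the coordinates by the four flag values and by "dead". For alive $s$, let $\phi_h(s,a)$ be the distribution of the updated flags. For the dead state, let it be the fifth unit vector. Let the five components of $\mu_h$ be the corresponding next-state distributions. This is a factorization with the required norms.

Under $\pi^\star$, the dead state has probability at least $1/2$ at every layer. During the waiting period and the first block, each flag value has probability at least $w/(4e)$.

In block $j\ge2$, a given flag value occurs if the episode starts with $(1,1)$, the first redraw happens on entering block $j$ and produces that value, and $v$ has not been overwritten since. This has probability at least

$$\frac w4\cdot\frac1e\cdot\frac1{4H}\cdot\frac1e=\frac{w}{16e^2H}.$$

Inside blocks, the optimal features of flags $(u,1)$ and $(u,0)$ are $e_{u1}$ and $(1-1/L)e_{u0}+e_{u1}/L$. Their $2\times2$ matrix has absolute determinant at least $1/2$ and squared Frobenius norm at most $2$. Its smallest squared singular value is therefore at least $1/8$. In waiting layers, the features are the coordinate vectors. Every covariance eigenvalue is thus at least $w/(128e^2H)\ge\varepsilon/(22H)$. □

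**Proof of Theorem 4.2.** Part (a) follows from Lemmas B.1 and B.2.

For the other parts, draw the password and all table entries independently and uniformly. Define a *null process* with the same initial distribution and rewards. Its alive observations are independent and uniform, survival depends only on the $\mathrm{Ber}(\gamma)$ coins, and the state at layer $H$ is always dead. A run of the learner in this process is independent of the password.

Say that a null episode has a *hit* if the learner plays the entire password of some block while alive, or survives all $m$ coins. By the choice of $L_j$ and (9), the probability of a hit given an alive start is at most

$$\sum_{j=1}^m\gamma^{j-1}A^{-L_j}+\gamma^m\le(m+1)\gamma^m\le\frac1K.\tag{10}$$

The real and null runs can be coupled to agree until the first hit or repeated label. Use the same labels, survival coins and learner randomness in both. At a new label, copy $z$ from the null run and set $\zeta_h(\ell)=z\oplus(u,v)$. This entry is uniform and independent of everything generated before it, as required. At the end of a block, $u^+=1$ requires the entire password of that block. So without a hit, survival is the same in both runs and the prize is not reached.

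For (b), let the learner use $n\le K/(10^4\varepsilon)$ episodes. Run its output for one more episode, from an alive start. By the coupling and (10), this episode reaches the prize with probability at most

$$\frac{nw+1}K+0.01\le0.0044+0.005+0.01<\frac1{44}.$$

A policy whose prize probability from an alive start is $q$ has value at most $H\Delta+wq/2$. By Lemma B.1, $J^\star\ge H\Delta+w/22$. An $\varepsilon$-optimal policy therefore needs $q\ge1/22$. So the output is $\varepsilon$-optimal with probability below $1/2$ on average over instances, and hence on some instance.

For (c), we have $w=1/2$. Any episode $t\le K/100$ reaches the prize with probability at most $t/(2K)+0.01\le0.015$. Its expected regret is at least $1/44-0.0075>1/100$. Sum over these episodes and choose an instance whose regret is at least the average. □

**Remark B.1.** To recover the usual lock, keep only the flag $u$, use one block of length $H-1$, and award the prize exactly when $u^+=1$ at its end. With $w=1/2$, this MDP has rank three, is $1/4$-UniSOFT, and has all positive gaps at least $\Delta$. The same coupling gives a lower bound of $\Omega(A^{H-1})$ episodes. Theorem 4.1 does not apply because all actions are tied when $u=0$.

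## C REGRET WITH GOOD REPRESENTATIONS

**Proof of Lemma 5.1.** Fix a measurable set $B$. Write $\phi=\phi_h(s,a)$, let $\phi'$ be the random feature under $\pi^\star$, and put $\Sigma=\mathbb E[\phi'\phi'^\top]$. Then

$$\mathcal P_h(B|s,a)=\mathbb E\big[(\phi^\top\Sigma^{-1}\phi')\,\langle\phi',\mu_h(B)\rangle\big]\le\lambda^{-1}d_{h+1}^{\pi^\star}(B),$$

because the first factor is at most $1/\lambda$ and the second is a probability. □

**Proof of Theorem 5.1.** Run the warm-up to obtain $\hat\pi$. Then play $\hat\pi$ for $\lceil4\log(2H|\Pi|T)/\varepsilon\rceil$ episodes. Let $\Pi_h'$ contain the rules $\pi_h$, for $\pi\in\Pi$, that disagree with the observed action at layer $h$ in at most a $3\varepsilon$ fraction of these episodes. Define

$$q_h(\pi)=\Pr\nolimits^{\hat\pi}[\pi_h(s_h)\ne a_h],\qquad q_h^\star(\pi)=\Pr\nolimits^{\pi^\star}[\pi_h(s_h)\ne a_h].$$

If the warm-up succeeds, these differ by at most $\varepsilon$. Apply Lemma A.1(a) with $b=1$ and $\eta=\varepsilon$ to all $h$ and $\pi$. Except with total probability $2/T$, we have $\pi_h^\star\in\Pi_h'$ for every $h$, and every retained rule satisfies $q_h\le7\varepsilon$, hence $q_h^\star\le8\varepsilon$. The exceptional event contributes at most $2$ to the expected regret. Condition on its complement.

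In the remaining episodes, run a separate copy of EXP4 [Auer et al., 2002] at each layer. Copy $h$ has experts $\Pi_h'$, context $s_h$ and loss $1-\sum_{i\ge h}r_i$. The copies draw their actions independently, so together they define a randomized Markov policy $\pi_t$.

We use the following guarantee [Bubeck and Cesa-Bianchi, 2012, Theorem 4.2]. Over at most $T$ rounds, with adaptively chosen losses in $[0,1]$, the expected loss of EXP4 exceeds that of any fixed expert by at most $\sqrt{2AT\log|\Pi|}$. To fit this protocol, define the loss of every action at layer $h$ by an independent continuation under $\pi_t$, of which only the chosen one is observed. Comparing with the expert $\pi_h^\star$ gives

$$\mathbb E\sum_t\Big[Q_h^{\pi_t}\big(s_h^t,\pi_h^\star(s_h^t)\big)-Q_h^{\pi_t}(s_h^t,a_h^t)\Big]\le\sqrt{2AT\log|\Pi|}.\tag{11}$$

By Lemma 5.1, starting from any $(s,a)$ at layer $h$, the state distribution at a later layer $i$ is at most $d_i^{\pi^\star}/\lambda$. The policy $\pi_t$ mixes retained rules, so it errs at that layer with probability at most $8\varepsilon/\lambda$. By (1),

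$$0\le Q_h^\star(s,a)-Q_h^{\pi_t}(s,a)\le8H\varepsilon/\lambda=\Delta/2\qquad\text{for all }s,a.$$

Assumption 3.3 then implies, for every action $a$,

$$\Delta_h(s,a)\le2\Big[Q_h^{\pi_t}\big(s,\pi_h^\star(s)\big)-Q_h^{\pi_t}(s,a)\Big].$$

Sum over layers and episodes, and apply (1) and (11). The final stage has expected regret at most $2H\sqrt{2AT\log|\Pi|}$. Each earlier episode contributes at most one. □
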